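# Federated Averaging Without the Condition Number: Tight Rates Under Bounded Gradient Dissimilarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded gradient dissimilarity, with parameters $(G,B)$, is a standard model of heterogeneous data in federated learning. For $B>1$, the known guarantees for Federated Averaging (FedAvg, or Local SGD) ask for about $\kappa+\sqrt{\kappa}\,G/\sqrt{\mu\epsilon}$ communication rounds to reach error $\epsilon$, however many local steps are taken. Here $\mu$ is the strong convexity parameter and $\kappa$ is the condition number. The known lower bound for stepsizes that vary between rounds is only $G/\sqrt{\mu\epsilon}$. This paper closes the gap.

With $K$ local steps per round and exact gradients, the optimal number of rounds is, up to logarithms, $B^2+\kappa/K$ plus a client drift term. The drift term is $BG/\sqrt{\mu\epsilon}$ for quadratic objectives, and $\min\{G^2/(\mu\epsilon),\sqrt\kappa\,G/\sqrt{\mu\epsilon}\}$ for general convex objectives. Given enough local work, unmodified FedAvg therefore depends on the condition number only logarithmically. These rates are attained by the final iterate of a geometrically decaying schedule, and no constant or polynomially decaying schedule attains them. We prove matching bounds for stochastic gradients as well. Without strong convexity, the same schedules improve the drift on quadratics from $R^{-2/3}$ to $R^{-1}$ in the number of rounds $R$.

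## 1 Introduction

In FedAvg (McMahan et al., 2017; Stich, 2019), each of $M$ clients takes $K$ stochastic gradient steps on its own objective, and a server averages the results. The local steps are meant to save communication. On an ill-conditioned problem, the saving one hopes for is that the cost of the condition number $\kappa$ is paid in local computation. Whether this happens depends on how the clients differ.

**Assumptions under which local steps are understood:** If heterogeneity is bounded only at the optimum, local steps do not reduce the worst-case number of rounds (Woodworth et al., 2020a; Patel et al., 2024). They do help if the difference between client gradients is bounded uniformly over the whole space (Woodworth et al., 2020a), but for least squares this forces all clients to have the same Hessian. They also help when client Hessians differ in norm by some $\tau$ much smaller than the smoothness constant $L$ (Patel, 2025; Patel et al., 2026). Neither positive result covers two least squares clients, one with twice the Hessian of the other.

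**Bounded gradient dissimilarity:** That example is covered by the assumption of Karimireddy et al. (2020), which bounds the mean squared client gradient by $G^2+B^2\|\nabla F\|^2$. Write $\chi=G/\sqrt{\mu\epsilon}$ and ignore noise and logarithms. Karimireddy et al. show that $B^2\kappa+\sqrt\kappa\,\chi$ rounds suffice, and the analysis of Koloskova et al. (2020) reduces the first term to $\kappa$. Karimireddy et al. also show that $\chi$ rounds are necessary, even if the stepsize changes between rounds. The two sides differ in their entire dependence on $\kappa$, which raises the question:

> "Under bounded gradient dissimilarity, how many rounds does FedAvg need with its best stepsize schedule? Must this number grow polynomially with the condition number?"

| Clients | Earlier upper bound | Earlier lower bound, any schedule | Constant or polynomial decay (Theorem 1) | Best schedule (Theorems 2 and 4) |
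|---|---|---|---|---|
| Quadratic | $\kappa+\sqrt\kappa\,\chi$ | $\chi$ | at least $\sqrt\kappa\,\chi$ | $B^2+\kappa/K+B\chi$ |
| Smooth convex | $\kappa+\sqrt\kappa\,\chi$ | $\chi$ | at least $\sqrt\kappa\,\chi$ | $B^2+\kappa/K+\min\{\chi^2,\sqrt\kappa\,\chi\}$ |

*Table 1: Rounds needed for error $\epsilon$ with exact gradients and a strongly convex average objective, up to logarithmic factors. The table takes $3\le B^2\le\kappa/3$ and $\epsilon$ small compared with $\mu D^2$, where $D$ bounds the initial distance to the optimum.*

**Our contributions:** We answer the question with upper and lower bounds on the final server iterate.

- *Slowly varying stepsizes pay for the condition number:* With constant or polynomially decaying stepsizes, the term $\sqrt\kappa\,\chi$ is necessary already for scalar quadratics with $B^2=3$. The constant case is essentially known, and we include it for comparison.
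- *Geometric decay removes this cost:* For convex clients, the term $\kappa$ becomes $B^2+\kappa/K$, and the drift is bounded independently of $\kappa$. For quadratics with $B=O(1)$, the drift matches the lower bound of Karimireddy et al. The client Hessians need not commute, and no bound depends on the dimension.
- *No schedule does better:* Each term of our strongly convex bounds, including the noise terms, is necessary for every sequence of per-round stepsizes in $[0,1/L]$. In particular, quadratic and general convex clients have different optimal rates.

Minibatch SGD needs order $\sqrt\kappa$ rounds in the worst case, even with acceleration and identical clients (Nemirovsky and Yudin, 1983). Table 1 thus gives a regime in which FedAvg improves on it although client Hessians differ by as much as $L$.

**Related work:**

*Bounds for Local SGD:* Besides the works above, Khaled et al. (2020) analyze heterogeneous convex clients, and Li et al. (2020) analyze stepsizes of order $1/t$. Woodworth et al. (2020a,b), Glasgow et al. (2022) and Patel et al. (2024) prove lower bounds for a constant stepsize. Yuan and Li (2022) give bounds without smoothness for the proximal variant FedProx, assuming Lipschitz losses. The description of FedAvg on quadratics as an affine map with a displaced fixed point appears in Pathak and Wainwright (2020) and Charles and Konečný (2021).

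*Schedules and final iterates:* Ge et al. (2019) show, for serial streaming least squares, that polynomial decay loses a condition number while halving the stepsize in equal phases does not. Proposition 3 uses their schedule, and Theorem 1 uses their device of setting a flat direction against a steep one. Phases of unequal length appear in Jain et al. (2019). Our final iterate argument uses a moving comparator, as in Shamir and Zhang (2013) and Zamani and Glineur (2023). Its potential function is a Moreau envelope, as in Davis and Drusvyatskiy (2019).

**Paper organization:** Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their scope. The appendices contain all proofs.

## 2 Problem Setup

**Notation:** We write $\operatorname{avg}_m$ for the average over clients, and $\operatorname{rms}_m\|v_m\|=(\operatorname{avg}_m\|v_m\|^2)^{1/2}$. The order on symmetric matrices is $\preceq$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

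The goal is to minimize $F=\operatorname{avg}_m f_m$ over $\mathbb R^d$. Each $f_m$ is convex and $L$-smooth. The average $F$ has a minimizer $w^*$ and is $\mu$-strongly convex, with $\mu\ge0$. We call $\mu=0$ the smooth case, and put $\kappa=L/\mu$ otherwise. The initial point satisfies $\|w_0-w^*\|\le D$. An instance is *quadratic* if every $f_m$ is quadratic.

We assume $(G,B)$-bounded gradient dissimilarity, with $B\ge1$:
$$
\operatorname{avg}_m\|\nabla f_m(w)\|^2\le G^2+B^2\|\nabla F(w)\|^2\qquad\text{for all }w. \tag{1}
$$
With $\beta^2=B^2-1$, this is equivalent to
$$\operatorname{avg}_m\|\nabla f_m(w)-\nabla F(w)\|^2\le G^2+\beta^2\|\nabla F(w)\|^2.$$

To relate (1) to other assumptions, let $\zeta^2=\operatorname{avg}_m\|\nabla f_m(w^*)\|^2$.

- Every strongly convex instance satisfies (1) with $G^2=2\zeta^2$ and $B^2=2\kappa$, by cocoercivity. So only the range $B^2\lesssim\kappa$ is of interest.
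- If each $\nabla f_m-\nabla F$ is $\tau$-Lipschitz, then (1) holds with $G^2=2\zeta^2$ and $\beta^2=2\tau^2/\mu^2$.
- For quadratics with commuting Hessians $H_m\preceq2\operatorname{avg}_{m'}H_{m'}$, it holds with $G^2=2\zeta^2$ and $B^2=3$. Here $\tau$ can be of order $L$.

A round of FedAvg with stepsize $\eta$ maps the server iterate $w$ to $w^+$ as follows:
$$
w^m_0=w,\qquad w^m_{k+1}=w^m_k-\eta\big(\nabla f_m(w^m_k)+\xi^m_k\big)\quad(0\le k<K),\qquad w^+=\operatorname{avg}_m w^m_K. \tag{2}
$$
Given all earlier steps, the noise vectors $\xi^1_k,\dots,\xi^M_k$ are independent, have mean zero, and satisfy $\mathbb E\|\xi^m_k\|^2\le\sigma^2$.

A *schedule* is a deterministic sequence $\eta_1,\dots,\eta_R\in[0,1/L]$, with one stepsize for each round. We denote the final server iterate by $w_R$, and set
$$
\mathrm{err}=\mathbb E F(w_R)-F(w^*),\qquad \Gamma^2=G^2+\sigma^2/K .
$$

## 3 Main results

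Section 3.1 treats the usual schedules, Section 3.2 gives the upper bounds, and Section 3.3 shows that they cannot be improved.

### 3.1 Suboptimality of constant and polynomially decaying stepsizes

**Theorem 1.** *Let $K\ge2$, $M$ be even, $\kappa\ge2$ and $B^2\ge3$. Consider any schedule $\eta_r=a/(b+r^\alpha)$ with $a,b\ge0$ and $0\le\alpha\le1$. Put $\Lambda=1$ if $\alpha=0$, and $\Lambda=1+\ln R$ otherwise. There is a one-dimensional quadratic instance with exact gradients on which*
$$
\mathrm{err}\gtrsim\min\Big\{\mu D^2,\ \frac{\kappa\,G^2}{\mu R^2\Lambda^2}\Big\}.
$$

A flat direction forces the stepsizes to have a large sum. For these schedules the last stepsize is then large too, and it leaves a large drift in a steep direction.

### 3.2 Optimal rates with geometrically decaying stepsizes

The next scheme runs in phases. The stepsizes that a client uses in phase $\ell$ sum to $s_\ell$, and this sum halves from one phase to the next.

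> **Algorithm 1: FedAvg with phased stepsizes**
>
> **Input:** $w_0$, an integer $J\ge0$, and phase lengths $N_0,\dots,N_J$ with $\sum_\ell N_\ell\le R$.
>
> **For** $\ell=J,J-1,\dots,0$: set $s_\ell=2^\ell/L$, and run $N_\ell$ rounds of (2) with stepsize $s_\ell/(KN_\ell)$.
>
> **Output:** the last server iterate. Any unused rounds have stepsize zero.

**Theorem 2.** *Assume (1). The following guarantees hold for the schedules specified in Appendix C.*

- ***Strongly convex case:*** *If $KR\ge\kappa$ and $R\ge50B^2\log_2(2\kappa R)$, then*
$$
\mathrm{err}\lesssim\mu D^2\exp\Big(-\frac1{300}\min\Big\{\frac{KR}{\kappa},\frac{R}{B^2}\Big\}\Big)+\frac{\sigma^2}{\mu MKR}+\mathrm{drift},
$$
*where*
$$
\mathrm{drift}=\frac{\Gamma^2\min\{\kappa,R\}}{\mu R^2}\ \text{ in general},\qquad \mathrm{drift}=\frac{\beta^2G^2}{\mu R^2}\ \text{ for quadratic instances}. \tag{3}
$$
*One schedule, depending only on $L,\mu,B,K,R$, gives both bounds.*

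- ***Smooth case:*** *If $R\ge50B^2\log_2(2KR)$, then*
$$
\mathrm{err}\lesssim\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\min\Big\{\frac{\Gamma D}{\sqrt R},\Big(\frac{L\Gamma^2D^4}{R^2}\Big)^{1/3}\Big\}.
$$
*For quadratic instances, the last term can be replaced by $\beta GD/R$.*

The proof rests on the following description of a round. Put $h=K\eta$. However large $hL$ is, a round makes the progress of a proximal step of length $h$, provided progress is measured on $F$ smoothed at scale $B^2h$. We therefore track $F$ smoothed at a scale equal to the sum of the remaining stepsizes, plus $1/L$. This is valid as long as each phase has at least a constant multiple of $B^2$ rounds. For quadratics we show in addition that the fixed point of a round is within $3\beta Gh$ of $w^*$, whatever the spectrum.

Equal phases remove the need to know $\mu$ or $B$, at a logarithmic cost.

**Proposition 3.** *Run Algorithm 1 with $N_\ell=N=\lfloor R/\log_2(2KR)\rfloor$ and $J=\lfloor\log_2(KN)\rfloor$. If $N\ge30B^2$ and $KN\ge\kappa$, then the strongly convex bounds of Theorem 2 hold with $N$ in place of $R$.*

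### 3.3 No schedule improves on these rates

**Theorem 4.** *Let $K\ge2$, $M$ be even, and $2\le B^2\le\kappa/3$. Fix either the quadratic class or the general convex class, and let $\mathrm{drift}$ be the corresponding quantity in (3). For every schedule, the class contains an instance in dimension at most two on which*
$$
\mathrm{err}\gtrsim\min\Big\{\mu D^2,\ \ \mu D^2\exp\Big(-4\min\Big\{\frac{KR}{\kappa},\frac{R}{B^2}\Big\}\Big)+\frac{\sigma^2}{\mu MKR}+\mathrm{drift}\Big\}.
$$

Where both theorems apply and the error is below $\mu D^2$, Theorems 2 and 4 agree up to universal constants, including the one in the exponent. Solving them for $R$ gives the last column of Table 1.

The lower bounds also bear on the smooth case once $R$ is large. Taking $\mu=(LG^2/(D^2R^2))^{1/3}$ in Theorem 1 recovers the known rate $(LG^2D^4/R^2)^{1/3}$ for constant stepsizes. Taking $\mu=\beta G/(DR)$ in Theorem 4 shows that our term $\beta GD/R$ is optimal.

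## 4 Conclusions and Discussion

Under bounded gradient dissimilarity and with enough local steps, FedAvg needs neither control variates nor a preconditioner to avoid a polynomial dependence of its round count on $\kappa$. A suitable schedule is enough, and the remaining cost is governed by $B$ and $G$.

The upper bound needs order $B^2\log(\kappa R)$ rounds before it applies, and we do not know whether this logarithm is necessary. The lower bounds concern the algorithm (2) with full participation and a common deterministic stepsize in each round. They do not cover server stepsizes, momentum, or stepsizes that change within a round.

## A Preliminaries

Throughout the appendices we translate so that $w^*=0$ and $F(0)=0$. For a convex $L$-smooth function $f$ and $s>0$, the Moreau envelope is
$$
f^{(s)}(w)=\min_u\Big\{f(u)+\frac{\|w-u\|^2}{2s}\Big\}.
$$
It is at most $f$ and is nonincreasing in $s$. The minimizer $u$ satisfies $w-u=s\nabla f(u)$. We use four further facts.

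**(E1)** $f^{(s)}(v)+\|w-v\|^2/(2s)\ge f^{(2s)}(w)$. This follows from $\|w-u\|^2\le2\|w-v\|^2+2\|v-u\|^2$.

**(E2)** For every $u$,
$$f^{(s)}(w)\ge f(u)+\langle\nabla f(u),w-u\rangle-\tfrac s2\|\nabla f(u)\|^2,$$
with equality at the minimizer. To see this, bound $f$ below by its tangent at $u$.

**(E3)** $f(w)-f^{(s)}(w)\ge s\|\nabla f(w)\|^2/(2(1+sL))$. To see this, bound $f$ above by its smoothness estimate at $w$.

**(E4)** $F^{(s)}(w)\ge\mu\|w\|^2/(2(1+s\mu))$, and $F\le2F^{(1/L)}$. The first claim follows from $F(u)\ge\mu\|u\|^2/2$. For the second, let $u$ be the minimizer for $s=1/L$. Smoothness and $\|\nabla F(u)\|^2\le2LF(u)$ give
$$F(w)\le F(u)+\tfrac{3}{2L}\|\nabla F(u)\|^2\le2F(u)+\tfrac1L\|\nabla F(u)\|^2=2F^{(1/L)}(w).$$

We also use the standard properties of a gradient step $Tw=w-\eta\nabla f(w)$ with $\eta\le1/L$. The map $T$ is nonexpansive, $f(Tw)\le f(w)$, and
$$
\|Tw-z\|^2\le\|w-z\|^2-2\eta\big(f(Tw)-f(z)\big)\qquad\text{for all }z. \tag{4}
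$$

The first lemma turns (1) into a comparison of envelopes that does not involve $L$.

**Lemma 5 (Smoothing the clients and smoothing their average).** *For every $s>0$,*
$$\operatorname{avg}_m f_m^{(s)}\ge F^{(B^2s)}-sG^2/2.$$

*Proof.* Fix $w$, and let $u$ be the minimizer defining $F^{(B^2s)}(w)$. Apply (E2) to each $f_m$ at this $u$, average, and use (1):
$$
\operatorname{avg}_m f_m^{(s)}(w)\ge F(u)+\langle\nabla F(u),w-u\rangle-\frac{B^2s}{2}\|\nabla F(u)\|^2-\frac{sG^2}{2}.
$$
By the equality case of (E2), the first three terms sum to $F^{(B^2s)}(w)$. ∎

**Lemma 6 (One round).** *Let $0<\eta\le1/L$ and $h=K\eta$, and define*
$$\nu(h)=\frac{\sigma^2}{MK}+\min\{1,hL\}\,\Gamma^2.$$
*For any fixed $w$ and $z$, the round (2) satisfies*
$$
\mathbb E\big[\|w^+-z\|^2+2hF^{(2B^2h)}(w^+)\big]\le\|w-z\|^2+2hF(z)+16h^2\nu(h).
$$

*Proof.* Let $T_m$ be the exact gradient step for $f_m$.

**Case $hL>1/8$.** An exact step does not increase $f_m^{(h)}$. Indeed, if $u$ is the minimizer defining $f_m^{(h)}(v)$, then
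$$
f_m^{(h)}(T_mv)\le f_m(T_mu)+\frac{\|T_mv-T_mu\|^2}{2h}\le f_m^{(h)}(v).
$$
Adding the noise of one step raises the expectation of $f_m^{(h)}$ by at most $\eta^2\sigma^2/(2h)$, as one sees by keeping the minimizer fixed. Hence, for every $k<K$,
$$
\mathbb E f_m^{(h)}(w^m_K)\le\mathbb E f_m(T_mw^m_k)+\eta\sigma^2/2.
$$
Now sum (4) over the $K$ steps. The noise of each step adds at most $\eta^2\sigma^2$ to the expected squared distance, so
$$
\mathbb E\big[\|w^m_K-z\|^2+2hf_m^{(h)}(w^m_K)\big]\le\|w-z\|^2+2hf_m(z)+2h^2\sigma^2/K.
$$
Average over $m$. By (E1) and Lemma 5, the average of the bracket on the left is
$$
\|w^+-z\|^2+2h\operatorname{avg}_m\Big[f_m^{(h)}(w^m_K)+\frac{\|w^m_K-w^+\|^2}{2h}\Big]\ \ge\ \|w^+-z\|^2+2hF^{(2B^2h)}(w^+)-2h^2G^2 .
$$
The total error is $2h^2\Gamma^2\le16h^2\nu(h)$.

**Case $hL\le1/8$.** Write $\Delta=w^+-w=-h(\bar g+\bar\xi)$, where $\bar g$ and $\bar\xi$ average $\nabla f_m(w^m_k)$ and $\xi^m_k$ over all $m$ and $k<K$. Then
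$$
\|w^+-z\|^2=\|w-z\|^2-\|\Delta\|^2-2h\langle\bar g+\bar\xi,w^+-z\rangle.
$$
Convexity and smoothness give
$$
\langle\bar g,w^+-z\rangle\ge F(w^+)-F(z)-\tfrac L2\operatorname{avg}_{m,k}\|w^+-w^m_k\|^2.
$$
Since $\mathbb E\bar\xi=0$ and $\mathbb E\|\bar\xi\|^2\le\sigma^2/(MK)$,
$$
-2h\,\mathbb E\langle\bar\xi,w^+-z\rangle=-2h\,\mathbb E\langle\bar\xi,\Delta\rangle\le\tfrac12\mathbb E\|\Delta\|^2+\frac{2h^2\sigma^2}{MK}.
$$
Nonexpansiveness gives $\mathbb E\|w^m_k-T_m^kw\|^2\le h^2\sigma^2/K$, and also
$$\|T_m^kw-w\|\le h\|\nabla f_m(w)\|\le h\|\nabla f_m(w^+)\|+hL\|\Delta\|.$$
With $A=\operatorname{avg}_m\|\nabla f_m(w^+)\|^2$, and using $3(1+hL)^2\le4$, we get
$$
\operatorname{avg}_{m,k}\mathbb E\|w^+-w^m_k\|^2\le4\,\mathbb E\|\Delta\|^2+3h^2\,\mathbb EA+3h^2\sigma^2/K.
$$
As $4hL\le1/2$, the terms in $\|\Delta\|^2$ have a nonpositive sum. Therefore
$$
\mathbb E\big[\|w^+-z\|^2+2hF(w^+)-3h^3LA\big]\le\|w-z\|^2+2hF(z)+\frac{2h^2\sigma^2}{MK}+\frac{3h^3L\sigma^2}{K}.
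$$
Finally, (E3) with $s=2h$ and Lemma 5 give
$$\tfrac45hA\le F(w^+)-F^{(2B^2h)}(w^+)+hG^2.$$
It follows that $3h^3LA\le2h\big(F(w^+)-F^{(2B^2h)}(w^+)\big)+4h^3LG^2$. Substituting this proves the lemma. ∎

## B Proofs of results in Section 3.1

For a schedule, let $h_r=K\eta_r$ and $S=\sum_rh_r$. We also number the local steps consecutively by $t=1,\dots,KR$, and write $\gamma_t$ for the stepsize of step $t$.

**Lemma 7 (The flat direction).** *Let $\kappa\ge2$, and let every client hold $\mu y^2/2$, with $y_0=D$. Then $\mathrm{err}\ge\frac12\mu D^2e^{-4KR/\kappa}$. If $\mu S\le1/2$, then $\mathrm{err}\ge\mu D^2/8$. If $\mu S>1/2$ and the noise is independent $\mathcal N(0,\sigma^2)$, then $\mathrm{err}\gtrsim\sigma^2/(\mu MKR)$.*

*Proof.* Put $q=\prod_t(1-\mu\gamma_t)$ and $a_t=\gamma_t\prod_{t'>t}(1-\mu\gamma_{t'})$. The final iterate has mean $qD$. The first two claims follow from $q\ge(1-1/\kappa)^{KR}\ge e^{-2KR/\kappa}$ and $q\ge1-\mu S$.

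With Gaussian noise the variance is $(\sigma^2/M)\sum_ta_t^2$. Since $\sum_ta_t=(1-q)/\mu$ and $q\le e^{-\mu S}$, the last claim follows from Cauchy–Schwarz. ∎

*Proof of Theorem 1.* By Lemma 7 we may assume $\mu S>1/2$. We use the instance of Karimireddy et al. (2020), placed at curvature $L$. Put $g=G/\sqrt2$. Half the clients hold $Lx^2/2+gx$ and half hold $-gx$, and we start at $x=0$. Then $F(x)=Lx^2/4$ is $\mu$-strongly convex. Also $(Lx/2+g)^2\le G^2+2F'(x)^2$, so (1) holds.

In round $r$, put $\rho=1-\eta_rL$ and $p_r=(1-\rho^K)/2$. Concavity in $k$ gives $1-\rho^k\ge(k/K)(1-\rho^K)$ for $0\le k\le K$. Since $K\ge2$,
$$
x^+=(1-p_r)x+\frac{g\eta_r}{2}\sum_{k<K}(1-\rho^k)\ \ge\ (1-p_r)x+p_r\frac{gh_r}{4}.
$$
The stepsizes are nonincreasing, so $x_R\ge\big(1-e^{-\sum_rp_r}\big)gh_R/4$. Moreover $SL\ge1$, and hence
$$
\sum_rp_r\ge\frac12\sum_r\frac{h_rL}{1+h_rL}\ge\frac12\cdot\frac{SL}{1+SL}\ge\frac14 .
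$$
Thus $x_R\ge gh_R/20$.

We have $h_r=h_R$ when $\alpha=0$, and $h_r\le(R/r)h_R$ in general. So $h_R\ge S/(\Lambda R)\ge1/(2\mu\Lambda R)$, which gives $F(x_R)\gtrsim LG^2/(\mu\Lambda R)^2$. ∎

## C Proofs of results in Section 3.2

**Lemma 8 (One phase).** *Let $N\ge30B^2$ and $h=s/N\le K/L$. Suppose $N$ rounds with stepsize $h/K$ lead from a fixed starting vector $v$ to $v'$. Then*
$$
\mathbb EF^{(s)}(v')\le F^{(2s)}(v)+8h\nu(h), \tag{5}
$$
$$
\mathbb E\|v'\|^2\le\theta\|v\|^2+16sh\nu(h),\qquad\text{where }\ \theta=\exp\Big(-\frac{\mu s}{1+3B^2\mu s/N}\Big). \tag{6}
$$
*In particular, $\theta\le e^{-5}\le2^{-7}$ when $\mu s\ge10$.*

*Proof.* Consider a round starting at $w$, and let $t\ge s$, so that $t\ge2B^2h$. Let $z$ be the minimizer defining $F^{(t+h)}(w)$. Halve the inequality of Lemma 6 and add $tF(z)$ to both sides. The right side becomes $(t+h)F^{(t+h)}(w)+8h^2\nu(h)$. On the left, we have
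$$tF(z)+\tfrac12\|w^+-z\|^2\ge tF^{(t)}(w^+)\qquad\text{and}\qquad F^{(2B^2h)}\ge F^{(t)}.$$
Dividing by $t+h$ gives
$$
\mathbb EF^{(t)}(w^+)\le F^{(t+h)}(w)+8h^2\nu(h)/s.
$$
Apply this conditionally in successive rounds, with $t=2s-h,\,2s-2h,\dots,s$, to get (5).

For (6), take $z=0$ in Lemma 6 and use (E4). With $a=h\mu/(1+2B^2h\mu)$,
$$(1+a)\,\mathbb E\|w^+\|^2\le\|w\|^2+16h^2\nu(h).$$
Now $1/(1+a)\le e^{-a/(1+a)}$ and $a/(1+a)\ge h\mu/(1+3B^2h\mu)$. Iterating $N$ times gives (6). ∎

For a quadratic instance, write $\nabla f_m(w)=H_mw+g_m$ and $H=\operatorname{avg}_mH_m$, so that $\operatorname{avg}_mg_m=0$. Evaluating (1) at $w=0$, and then along rays to infinity, gives
$$
\operatorname{rms}_m\|g_m\|\le G,\qquad\operatorname{avg}_mH_m^2\preceq B^2H^2,\qquad\operatorname{avg}_m(H_m-H)^2\preceq\beta^2H^2. \tag{7}
$$
The *centered instance* has the same Hessians, with $g_m=0$ and no noise. It has the same $F$, and by (7) it satisfies (1) with $G=0$.

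For a round with stepsize $\eta\in(0,1/L]$, define
$$
A_m=\frac1K\sum_{k<K}(I-\eta H_m)^k,\qquad Q_m=\frac{I-(I-\eta H_m)^K}{h},\qquad Q=\operatorname{avg}_mQ_m,\qquad P=I-hQ.
$$
Without noise, the round is the map $w\mapsto Pw-h\operatorname{avg}_mA_mg_m$, and $0\preceq P\preceq I$.

**Lemma 9 (The fixed point of a round).** *This map has a fixed point $\hat w$ with $\|\hat w\|\le3\beta Gh$.*

*Proof.* Every $H_m$ vanishes on $\ker H$, and $\operatorname{avg}_mg_m=0$. The map therefore leaves the component in $\ker H$ unchanged, and we may assume $H\succ0$.

Comparing eigenvalues gives
$$
H_m(I+hH_m)^{-1}\preceq Q_m\preceq H_m,\qquad 0\preceq I-A_m\preceq hQ_m\preceq I .
$$
For a fixed $m$ all these matrices commute, so the inequalities may be squared.

The first matrix above is the Hessian of $f_m^{(h)}$. Lemma 5 for the centered instance therefore gives $(H^{-1}+B^2hI)^{-1}\preceq Q\preceq H$. Equivalently,
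$$
Q^{-1}=H^{-1}+E\qquad\text{with}\qquad0\preceq E\preceq B^2hI.
$$
Since $E\preceq Q^{-1}$, we also have $EQE\preceq E$.

The fixed point is $\hat w=-Q^{-1}\operatorname{avg}_mA_mg_m$. Fix a unit vector $e$, and let $z=Q^{-1}e=H^{-1}e+Ee$. For any matrix $A$ not depending on $m$,
$$
|\langle e,\hat w\rangle|=\big|\operatorname{avg}_m\langle(A_m-A)z,g_m\rangle\big|\le G\operatorname{rms}_m\|(A_m-A)z\|. \tag{8}
$$

**Case $\beta\ge1$.** Take $A=I$, so that $\|(A_m-A)z\|\le h\|Q_mz\|$. Using $Q_m^2\preceq H_m^2$, $Q_m^2\preceq Q_m/h$ and (7),
$$
\operatorname{rms}_m\|Q_mz\|\le\operatorname{rms}_m\|H_mH^{-1}e\|+\big(e^\top EQEe/h\big)^{1/2}\le2B\le3\beta .
$$

**Case $\beta<1$.** Take $A=\frac1K\sum_{k<K}(I-\eta H)^k$. Define
$$u_k=\eta\sum_{i<k}(I-\eta H)^iz,\qquad\delta^m_k=\eta\sum_{i<k}(I-\eta H_m)^iz-u_k.$$
Then $\delta^m_0=0$, $\delta^m_K=h(A_m-A)z$, and
$$
\delta^m_{k+1}=(I-\eta H_m)\delta^m_k-\eta(H_m-H)u_k.
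$$
For $k\le K$, the vector $Hu_k=(I-(I-\eta H)^k)(H^{-1}e+Ee)$ has norm at most $h+B^2h\le3h$. By (7), $\operatorname{rms}_m\|\delta^m_K\|\le K\eta\cdot3\beta h=3\beta h^2$.

In both cases the right side of (8) is at most $3\beta Gh$. ∎

We can now analyze general phase lengths. Let $h_\ell=s_\ell/N_\ell$, and let $\theta_\ell$ be the factor in (6) for phase $\ell$. Let $j$ be the least integer with $\mu2^j/L\ge10$, with $j=\infty$ if $\mu=0$. Note that $j\ge1$. Put $\omega_\ell=\min\{1,2^{-6(\ell-j)}\}$.

**Theorem 10.** *Suppose $N_\ell\ge30B^2$ and $2^\ell\le KN_\ell$ for $0\le\ell\le J$. Then Algorithm 1 satisfies*
$$
\mathrm{err}\le\frac{\theta_JD^2}{s_J}+16\sum_\ell\omega_\ell h_\ell\,\nu(h_\ell). \tag{9}
$$
*For quadratic instances it also satisfies*
$$
\mathrm{err}\le\frac{2\theta_JD^2}{s_J}+\frac{\sigma^2}{MK}\sum_\ell\omega_\ell h_\ell+18\beta^2G^2\Big(\sum_\ell h_\ell\sqrt{\omega_\ell/s_\ell}\Big)^2. \tag{10}
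$$

*Proof.* The condition $2^\ell\le KN_\ell$ says that all stepsizes are at most $1/L$. Let $v_\ell$ be the iterate at the end of phase $\ell$, so that $v_0=w_R$, and put $v_{J+1}=w_0$. Define
$$
\Psi_\ell(v)=F^{(s_\ell)}(v)\ \text{ for }\ell<j,\qquad\Psi_\ell(v)=\frac{\omega_\ell\|v\|^2}{2s_\ell}\ \text{ for }\ell\ge j.
$$
Since $F^{(s)}(v)\le\|v\|^2/(2s)$, we have $\Psi_\ell(v)\le\omega_\ell\|v\|^2/(2s_\ell)$ for every $\ell$. For the same reason $F^{(s_j)}\le\Psi_j$ when $j$ is finite.

Use (5) for $\ell<j$, and use (6) with $\theta_\ell\le2^{-7}$ for $\ell\ge j$. In both cases,
$$
\mathbb E\Psi_\ell(v_\ell)\le\mathbb E\Psi_{\ell+1}(v_{\ell+1})+8\omega_\ell h_\ell\nu(h_\ell). \tag{11}
$$
For the first phase, (6) gives
$$\mathbb E\Psi_J(v_J)\le\frac{\theta_JD^2}{2s_J}+8\omega_Jh_J\nu(h_J).$$
Chain this with (11) for $\ell<J$. Since $F\le2\Psi_0$ by (E4), we obtain (9).

Now let the instance be quadratic. Let $P_\ell$ and $\hat w_\ell$ be the matrix and fixed point of a round in phase $\ell$. Put $\Pi_\ell=P_\ell^{N_\ell}$ and $U_\ell=\Pi_0\cdots\Pi_{\ell-1}$, with $U_0=I$. The centered instance has $\nu=0$, so (11) and (6) applied to it give
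$$
F(U_\ell v)\le\frac{\omega_\ell\|v\|^2}{s_\ell}\ \text{ for all }v,\qquad\|\Pi_Jw_0\|^2\le\theta_JD^2. \tag{12}
$$
For the original instance, $v_\ell=\Pi_\ell v_{\ell+1}+(I-\Pi_\ell)\hat w_\ell+n_\ell$. Here $n_\ell$ combines the $N_\ell KM$ noise vectors of the phase, with deterministic matrix coefficients of norm at most $h_\ell/(KM)$. The $n_\ell$ therefore have mean zero, are uncorrelated, and satisfy $\mathbb E\|n_\ell\|^2\le s_\ell h_\ell\sigma^2/(MK)$. Consequently
$$
\mathbb EF(v_0)=F\Big(U_J\Pi_Jw_0+\sum_\ell U_\ell(I-\Pi_\ell)\hat w_\ell\Big)+\sum_\ell\mathbb EF(U_\ell n_\ell).
$$
The function $\sqrt F$ is a seminorm, and $\|I-\Pi_\ell\|\le1$. The triangle inequality, (12) and Lemma 9 now give (10). ∎

*Proof of Theorem 2.*

**Strongly convex case:** Put $t_\ell=\mu s_\ell$, and choose
$$
J=\Big\lfloor\log_2\frac{R\min\{K,\kappa\}}{50}\Big\rfloor,\qquad N_\ell=\Big\lceil30B^2+\frac R{50}\Big(\min\{t_\ell,1/t_\ell\}^{1/4}+2^{(\ell-J)/4}\Big)\Big\rceil .
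$$
The hypothesis gives $R\ge50$, so $J\ge0$. It also gives $50B^2(J+1)\le R$. Since $\sum_{i\ge0}2^{-i/4}<6.3$,
$$\sum_\ell N_\ell\le31B^2(J+1)+\frac{19R}{50}\le R.$$
Moreover $2^\ell\le(KR/50)2^{\ell-J}\le KN_\ell$. So Theorem 10 applies.

As $KR\ge\kappa$, we have $t_J\ge\min\{KR/\kappa,R\}/100\ge1/100$. Also $N_J\ge R/50$. Hence $D^2/s_J\le100\mu D^2$, and
$$
\theta_J\le\exp\Big(-\frac12\min\Big\{t_J,\frac{N_J}{3B^2}\Big\}\Big)\le\exp\Big(-\frac1{300}\min\Big\{\frac{KR}{\kappa},\frac R{B^2}\Big\}\Big).
$$
Next,
$$h_\ell\le\frac{50}{\mu R}\max\{t_\ell^{3/4},t_\ell^{5/4}\},\qquad\omega_\ell\le\min\{1,(20/t_\ell)^6\}.$$
The numbers $t_\ell$ double with $\ell$. Summing geometric series on either side of $t_\ell=1$ gives
$$
\sum_\ell\omega_\ell h_\ell\lesssim\frac1{\mu R},\qquad\sum_\ell\omega_\ell h_\ell^2\lesssim\frac1{\mu^2R^2},\qquad\sum_\ell h_\ell\sqrt{\omega_\ell/s_\ell}\lesssim\frac1{\sqrt\mu\,R}. \tag{13}
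$$
The first two bounds imply $\sum_\ell\omega_\ell h_\ell\min\{1,Lh_\ell\}\lesssim\min\{\kappa,R\}/(\mu R^2)$. Substituting in (9) and (10) proves both claims.

**Smooth case:** Let $\varepsilon$ be the right side of the bound to be proved, and put $s=D^2/(50\varepsilon)$. Then $s\le KR/(50L)$. If $s<1/L$, the zero schedule has error at most $LD^2/2\le25\varepsilon$. Otherwise choose
$$
J=\lfloor\log_2(Ls)\rfloor,\qquad N_\ell=\Big\lceil30B^2+\frac R{50}2^{(\ell-J)/4}\Big\rceil .
$$
The conditions $\sum_\ell N_\ell\le R$ and $2^\ell\le KN_\ell$ hold as before.

We have $s_J\ge s/2$, $\omega_\ell=\theta_J=1$, and $h_\ell\le50(s/R)2^{3(\ell-J)/4}$. So (9) and (10) give, respectively,
$$
\mathrm{err}\lesssim\frac{D^2}{s}+\frac{s\sigma^2}{MKR}+\Gamma^2\min\Big\{\frac sR,\frac{Ls^2}{R^2}\Big\},\qquad
\mathrm{err}\lesssim\frac{D^2}{s}+\frac{s\sigma^2}{MKR}+\frac{s\beta^2G^2}{R^2}.
$$
By the choice of $s$, every term in the relevant bound is $O(\varepsilon)$. ∎

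*Proof of Proposition 3.* We have $(J+1)N\le N\log_2(2KN)\le R$ and $2^\ell\le KN$, so Theorem 10 applies. Here $h_\ell=s_\ell/N$ and $\mu s_J\ge KN/(2\kappa)\ge1/2$. The bounds on $D^2/s_J$ and $\theta_J$ in the preceding proof therefore hold with $N$ in place of $R$, and so does (13). ∎

## D Proofs of results in Section 3.3

In each of our drift instances, the clients move apart in a steep coordinate $x$, and this pushes all of them the same way in a flat coordinate $y$. Small stepsizes at the end cannot undo the displacement in $y$, as the next lemma shows.

Fix $\lambda$ with $\mu\le\lambda\le\min\{L/2,\mu R\}$. If step $t$ has index $k\in\{0,\dots,K-1\}$ within its round, define
$$
\alpha_t=\gamma_t\sum_{i<k}(1-2\lambda\gamma_t)^i\ \ge\ \frac{k\gamma_t}{1+2\lambda k\gamma_t}.
$$

**Lemma 11.** *Let $K\ge2$, $\mu S>1/2$ and $C\ge0$. Suppose $Y_1=0$ and $Y_{t+1}\ge(1-2\mu\gamma_t)Y_t+C\gamma_t\alpha_t$ for all $t$. Then $Y_{KR+1}\ge C/(320\mu^2R)$.*

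*Proof.* Put $b_t=\gamma_t\prod_{t'>t}(1-2\mu\gamma_{t'})$. Then $Y_{KR+1}\ge C\sum_tb_t\alpha_t$, and
$$\sum_tb_t\ge\frac{1-e^{-2\mu S}}{2\mu}\ge\frac{0.3}{\mu}.$$
The rounds with $K\eta_r<1/(10\mu R)$ carry total weight at most $0.1/\mu$. In every other round the weights are nondecreasing, so the steps with $k\ge\lfloor K/2\rfloor\ge K/3$ carry at least half of that round's weight. These steps have total weight at least $0.1/\mu$, and on them
$$\alpha_t\ge\frac{1}{30\mu R+2\lambda}\ge\frac1{32\mu R}.\qquad∎$$

*Proof of Theorem 4.* The instance may depend on the schedule, so it suffices to prove each term separately. When two functions $f_\pm$ are given, half the clients hold each. Gradients are exact unless stated otherwise.

**The exponential and statistical terms.** Lemma 7 gives the term $\mu D^2e^{-4KR/\kappa}$. For the other exponent we use two nearly parallel rank-one clients, as in Patel et al. (2024):
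$$
f_\pm(x,y)=\tfrac\mu2(\beta x\pm y)^2,\qquad w_0=(0,D).
$$
These functions are $\mu B^2$-smooth. Since $\beta\ge1$, the average $F=\frac\mu2(\beta^2x^2+y^2)$ is $\mu$-strongly convex, and
$$\|\nabla f_\pm-\nabla F\|^2=\mu^2\beta^2(x^2+y^2)\le\beta^2\|\nabla F\|^2.$$
A round maps $(0,y)$ to $(0,(1-p/B^2)y)$, where $p=1-(1-\eta\mu B^2)^K\in[0,1]$. Hence
$$\mathrm{err}\ge\tfrac12\mu D^2(1-1/B^2)^{2R}\ge\tfrac12\mu D^2e^{-4R/B^2}.$$

If $R<B^2$ or $\mu S\le1/2$, we already have $\mathrm{err}\gtrsim\mu D^2$. So assume $R\ge B^2$ and $\mu S>1/2$. Lemma 7 then gives the term $\sigma^2/(\mu MKR)$. All remaining instances start at their minimizer $(0,0)$.

**Drift for quadratics.** Put $\lambda=B^2\mu$, $g=G/\sqrt2$ and $c=\beta\mu/\sqrt2$, and let
$$
f_\pm(x,y)=\tfrac\lambda2x^2+\tfrac\mu2y^2\mp x(g+cy).
$$
These functions are convex because $c^2\le\lambda\mu$, and $L$-smooth because $\lambda+\mu\le L$. Assumption (1) holds since
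$$
\|\nabla f_\pm-\nabla F\|^2=(g+cy)^2+c^2x^2\le G^2+\beta^2\mu^2(x^2+y^2)\le G^2+\beta^2\|\nabla F\|^2.
$$
We have $f_-(x,y)=f_+(-x,y)$. So every round starts at $x=0$, and all clients share the same $y$. A client holding $f_+$ performs the simultaneous updates
$$
x\leftarrow(1-\lambda\gamma_t)x+\gamma_t(g+cy),\qquad y\leftarrow(1-\mu\gamma_t)y+\gamma_tcx.
$$
Both coordinates stay nonnegative, and $x\ge g\alpha_t$ before step $t$. Lemma 11 with $C=cg$ shows that the final $y$ is at least $\beta G/(640\mu R)$. Hence $\mathrm{err}\gtrsim\beta^2G^2/(\mu R^2)$.

**Drift for general convex clients.** Piecewise quadratics are also the source of bias in Woodworth et al. (2020b) and Glasgow et al. (2022). We use one that couples the two coordinates. Put $\lambda=\min\{L/3,\mu R\}$ and
$$
\phi(x,y)=\tfrac\lambda2x^2+\tfrac\mu2y^2+\tfrac12\big(\sqrt\lambda\,x-\sqrt\mu\,y\big)_+^2+\tfrac12\big(-\sqrt\lambda\,x-\sqrt\mu\,y\big)_+^2 .
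$$
This function is $\mu$-strongly convex, $3\lambda$-smooth, even in $x$, and minimized at the origin.

For $y\ge0$, we have $\partial_x\phi=\lambda'x$ for some $\lambda'=\lambda'(x,y)\in[\lambda,2\lambda]$. A gradient step sends such a $y$ to
$$
(1-\mu\gamma_t)y+\gamma_t\sqrt\mu\big(\sqrt\lambda|x|-\sqrt\mu\,y\big)_+\ \ge\ \max\big\{0,\ (1-2\mu\gamma_t)y+\gamma_t\sqrt{\lambda\mu}\,|x|\big\}. \tag{14}
$$

First take $f_\pm=\phi\mp Gx$, which satisfies (1) even with $B=1$. By symmetry, every round starts at $x=0$ and all clients share $y$. Before step $t$ we have $|x|\ge G\alpha_t$. Lemma 11 with $C=G\sqrt{\lambda\mu}$ gives $\mathrm{err}\gtrsim\lambda G^2/(\mu R)^2$.

Next let every client hold $\phi$, with independent $\mathcal N(0,\sigma^2)$ gradient noise in the coordinate $x$ only. Within a round, a client follows $x_{k+1}=(1-\eta\lambda'_k)x_k-\eta\xi_k$, where $\lambda'_k\in[\lambda,2\lambda]$ is determined by the past. Compare this with
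$$z_{k+1}=(1-2\eta\lambda)z_k-\eta\xi_k,\qquad z_0=0.$$

We claim that $\mathbb E\psi(x_k)\ge\mathbb E\psi(z_k)$ for every even, convex, Lipschitz function $\psi$. This holds for $k=0$, since $\psi$ is minimized at zero. For the inductive step, the function $\tilde\psi(u)=\mathbb E\psi(u-\eta\xi_k)$ is again even, convex and Lipschitz, and so is nondecreasing in $|u|$. Therefore
$$
\mathbb E\psi(x_{k+1})\ge\mathbb E\tilde\psi\big((1-2\eta\lambda)x_k\big)\ge\mathbb E\tilde\psi\big((1-2\eta\lambda)z_k\big)=\mathbb E\psi(z_{k+1}).
$$

The variable $z_k$ is a centered Gaussian. By Cauchy–Schwarz its standard deviation is at least $\sigma\alpha_t/\sqrt K$, where $t$ is the overall index of local step $k$. Taking $\psi=|\cdot|$ gives $\mathbb E|x_k|\ge\sigma\alpha_t/(2\sqrt K)$.

The expectation of $y$ is the same for all clients, and averaging does not change it. By (14), Lemma 11 applies to this expectation with $C=\sigma\sqrt{\lambda\mu}/(2\sqrt K)$. Since $\phi\ge\mu y^2/2$, Jensen's inequality gives $\mathrm{err}\gtrsim\lambda\sigma^2/(K\mu^2R^2)$.

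One of the last two instances therefore has
$$
\mathrm{err}\gtrsim\frac{\lambda\Gamma^2}{\mu^2R^2}\gtrsim\frac{\Gamma^2\min\{\kappa,R\}}{\mu R^2}.\qquad∎
$$
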